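# Near-Optimal Trade-off Between Iteration Complexity, Oracle Complexity and Noise in Black-Box Optimization under Higher Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\mu$-strongly convex, $L$-smooth function on $\mathbb R^d$ with smoothness order $\beta>2$, from values observed with Gaussian noise of level $\Delta$. We ask how many successive iterations are needed by a method that may make $T$ oracle calls in total, in batches of any size. Under a bound on the initial distance to the solution, and for all budgets above a near-optimal threshold, the answer is, up to logarithmic factors,
$$\sqrt{\frac{\min\{L,\ \mu+\Lambda_T\}}{\mu}},\qquad \Lambda_T=L_\beta^{2/\beta}\Big(\frac{d^3\Delta^2}{T}\Big)^{\frac{\beta-2}{2\beta}}.$$
The lower bound holds for all randomized methods. Accelerated batched SGD is therefore near-optimal when $L\lesssim\Lambda_T$, and it can be improved when $L\gg\Lambda_T$. Methods with near-optimal oracle complexity can require $d^{(\beta-2)/(4\beta)}$ iterations, up to logarithms; the lower bound previously known for rate-optimal methods was logarithmic in $d$. The proof reduces arbitrary noisy evaluations to matrix–vector products.

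## 1 Introduction

We consider the problem
$$f^*=\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where only noisy values of $f$ are available. Gradient-free methods are compared by three criteria: the number $N$ of successive iterations, the total number $T$ of oracle calls, and the admissible noise level $\Delta$.

For highly smooth, strongly convex functions, Lobanov [1] proposed an accelerated batched method with $N=O(\sqrt{L/\mu}\,\log(1/\varepsilon))$. This matches the lower bound for first-order methods. That lower bound does not cover batches of function values, because a batch need not be spent on one gradient. It can also measure curvature, and a sufficiently large batch makes Newton steps possible. The three criteria must therefore be studied together.

> **Given the oracle budget and the noise level, how few iterations are enough?**

We show that the answer is governed by $\Lambda_T$, the accuracy with which the whole budget can estimate one Hessian in operator norm. Curvature above this level can be removed by preconditioning. Curvature below it costs nearly as many iterations as it does in Nesterov's method, however the queries are arranged.

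### 1.1 Main Assumptions and Notations

**Assumption 1 (Higher order smoothness).** Let $\beta>2$ and $l=\lceil\beta\rceil-1$. The function $f$ is $l$ times differentiable, and $\|D^lf(x)-D^lf(y)\|\le L_\beta\|x-y\|^{\beta-l}$ for all $x,y$.

**Assumption 2 (Strong convexity).** We have $\mu I\preceq\nabla^2f\preceq LI$, and the minimizer satisfies $\|x^*\|\le R$.

**Assumption 3 (Initial distance).** The parameters satisfy $L_\beta R^{\beta-2}\le\mu$.

Assumption 3 isolates the iterations caused by noise. For large $R$, polynomially many iterations are needed even with exact derivatives [11].

**Definition 1 (Zero-order oracle).** A query $x\in\mathbb R^d$ returns $f(x)+\xi$, with fresh noise $\xi\sim\mathcal N(0,\Delta^2)$ and $\Delta>0$. In each iteration, a method chooses a batch of queries from its random seed and the earlier answers. Let $N^*(T,\varepsilon)$ be the least number of iterations of a method that makes at most $T$ queries and, for every $f$ satisfying Assumptions 1 and 2, returns $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$.

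**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the trace norm. Positive constants $c,C$ depend only on $\beta$. We put
$$T_*=\frac{d^2\Delta^2L_\beta^{2/(\beta-1)}}{(\mu\varepsilon)^{\beta/(\beta-1)}},\qquad \mathcal L=\ln\frac{e\,dLR^2}{\varepsilon},\qquad \omega=L\Big(\frac{L_\beta R^{\beta-2}}L\Big)^{\min\{1,\frac2{\beta-2}\}}.$$
For $\beta\le4$, Assumption 3 says that $\omega\le\mu$. The notation $\tilde\Theta$ hides powers of $\mathcal L$.

### 1.2 Related Works and Our Contributions

| Reference | Iterations: upper bound | Iterations: lower bound |
|---|---|---|
| Lobanov (2024) [1] | $\sqrt{L/\mu}\,\log(1/\varepsilon)$ | none for this oracle |
| Loginov et al. (2026) [6] | $\sqrt{L/\mu}\,\log(1/\varepsilon)$; $\log T$ for $T\ge\mathrm{poly}(d)$ | $\log d$, for rate-optimal methods |
| **Theorem 3** (up to logarithms) | $\sqrt{\min\{L,\mu+\Lambda_T\}/\mu}$ | $\sqrt{\min\{L,\mu+\Lambda_T\}/\mu}$ |

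The use of higher order smoothness goes back to Polyak and Tsybakov [2]; see also [3, 8]. The oracle complexity $T_*$ was attained in [4] and proved optimal in [5, 6].

Lower bounds on noisy rounds were obtained in [6, 9]. The parallel lower bounds of [10, 11] rely on rapid variation of the Hessian. For quadratics, there are lower bounds on matrix–vector products [12, 13] and on the total number of exact values [7]. These do not bound the number of large batches of values. Kacham and Woodruff [14] prove nearly logarithmic round lower bounds for low-rank recovery from linear measurements.

**Our contributions** are as follows.

- We prove a lower bound on iterations for all randomized methods, all batch sizes and all $\beta>2$ (Theorem 1).
- We give a preconditioned accelerated method that matches it up to logarithms (Theorems 2 and 3).
- We show that the rate $\sqrt{L/\mu}\,\log(1/\varepsilon)$ of [1], including its logarithm, is necessary when $L$ is smaller than $\Lambda_T$ by any fixed power of $d$.

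The lower bound is the main contribution. It borrows the idea of hiding a group element in a product from [17], and the idea of reducing to a simpler query model from lifting theorems [18]. The upper bound combines known ideas: statistical preconditioning from distributed optimization [15, 16], iterative matrix estimation [19], the comparison of Hessians through convexity [20], and acceleration with inexact gradients [21].

**Paper Organization.** Section 2 gives a matrix–vector lower bound that tolerates side information. Section 3 transfers it to the zero-order oracle. Section 4 presents the algorithm and the main result, and Section 5 concludes. Auxiliary facts and the remaining proofs are in the Appendix.

## 2 A Matrix–Vector Lower Bound as a Base

### 2.1 Problem Statement

Let $\Pi$ be a random orthogonal $n\times n$ matrix, let $b\ne0$, and let $0<\rho<1$. We consider the system $x-\rho\Pi x=b$ and put $\eta=1-\rho^2$.

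**Definition 2 (Exposure process).** An exposure process maintains a subspace $V$, initially $\{0\}$, on which $\Pi$ is known. It runs at most $J$ blocks. Each block starts with a subspace $U$ determined by the past.

- In a *forward block*, $U\perp V$. For the vectors $u$ of an orthonormal basis of $U$, it reveals $w=\Pi u$, one at a time.
- In a *backward block*, $U\perp\Pi V$. For the vectors $w$ of an orthonormal basis of $U$, it reveals $u=\Pi^\top w$, one at a time.

After each step, $u$ is added to $V$. The dimensions of the subspaces $U$ sum to at most $\theta n$. Basis vectors may be chosen adaptively, other information may arrive between steps, and the process may be stopped before any step.

The process is *diffuse* if each revealed vector $v$ satisfies, conditionally on the past,
$$\|\mathbb Ev\|\le\frac4n,\qquad \mathbb E\,vv^\top\preceq\frac4nI.\tag{2}$$

### 2.2 The Base Estimates

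The first lemma shows that these two moment conditions already limit the progress per block.

**Lemma 1.** *There are absolute constants $c_0\in(0,1/64]$ and $C_0\ge1$, and a rule for choosing the bases in forward blocks, with the following property. If the process is diffuse, $\eta\le1/40$ and $\theta(1+\eta J)\le c_0$, then with probability at least $0.95$ the final subspace satisfies*
$$\min_{x\in V}\|x-\rho\Pi x-b\|^2\ge\eta\,e^{-C_0(1+\eta J)}\|b\|^2.$$

The proof is in Appendix B. Noisy measurements can bias a single random orthogonal matrix too much for (2) to hold. The next lemma shows that the bias decays geometrically in a product.

**Lemma 2.** *Let $Q_1,\dots,Q_k$ be independent random elements of $O(m)$, $m\ge2$. Suppose that $Q_i$ has density proportional to $e^{\Phi_i}$ with respect to Haar measure, where $\Phi_i$ is smooth on $\mathbb R^{m\times m}$ and $\mathbb E\|\nabla\Phi_i(Q_i)\|\le\zeta m/4$. For a unit vector $y$, put $v=Q_k\cdots Q_1y$. Then*
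$$\|\mathbb Ev\|\le\zeta^k,\qquad \|\mathbb E\,vv^\top-I/m\|\le2\zeta^k.$$

*Proof.* Consider one factor $Q$. Put $\Xi=\nabla\Phi(Q)$ and $\Omega=\Xi Q^\top-Q\Xi^\top$, so that $\mathbb E\|\Omega\|\le\zeta(m-1)$. Let $\partial_{ij}$ denote differentiation along $t\mapsto\exp(t(e_ie_j^\top-e_je_i^\top))Q$. Invariance of Haar measure gives, for smooth $\phi$,
$$\mathbb E[\partial_{ij}\phi+\Omega_{ij}\phi]=0.$$
For $v=Qy$ we have $\partial_{ij}v=e_iv_j-e_jv_i$. Take $\phi=v_j$, then $\phi=v_jv_s$, and sum over $j$. This yields
$$(m-1)\,\mathbb Ev=\mathbb E[\Omega v],\qquad m\,\mathbb E\,vv^\top-I=\mathbb E[\Omega vv^\top].$$
The first identity gives $\|\mathbb EQ\|\le\zeta$. By the spectral theorem, the second gives, for every symmetric $A$ of trace zero,
$$\|\mathbb E\,QAQ^\top\|_1=\tfrac1m\|\mathbb E[\Omega QAQ^\top]\|_1\le\zeta\|A\|_1.$$
The map $A\mapsto\mathbb E\,QAQ^\top$ fixes $I$ and preserves the trace. By independence, we can apply the two contractions $k$ times, starting from $y$ and from $yy^\top-I/m$. ∎

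## 3 Lower Bound for Zero-Order Methods

The plan is to reveal exactly all directions that the method queries heavily. The remaining measurements then have a small likelihood gradient, so Lemma 2 makes the exposure diffuse.

**Theorem 1.** *Let Assumption 3 hold, let $d\ge C$, and let $\nu=\ln(\mu R^2/\varepsilon)$ satisfy $C\le\nu\le\sqrt d$. For an even integer $p\in[2,2\ln d]$, put*
$$\lambda=c\min\Big\{L,\ \mu d,\ \frac{\Lambda_T}{p^2d^{2/p}\sqrt{\nu\ln d}}\Big\}.\tag{3}$$
*If $\lambda\ge6400p^2\mu$, then*
$$N^*(T,\varepsilon)\ge\frac cp\sqrt{\frac\lambda\mu}\;\ln\frac{\mu R^2}\varepsilon.$$

*Proof.* Set
$$M=\sqrt{\lambda/\mu},\quad q=1-\tfrac1M,\quad \rho=q^p,\quad n=\lfloor d/p\rfloor,\quad \zeta=d^{-2/p},\quad \theta=\tfrac{c_0}{3\nu}.$$
Then $80p\le M\le\sqrt d$, $\ p/M\le\eta\le2p/M\le1/40$, and $\theta n\ge2$. Fix a method with at most $T$ queries and $N\le\nu M/(8C_0p)$ iterations.

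**Step 1: the hard function.** Split $x$ into blocks $x_0,\dots,x_{p-1}\in\mathbb R^n$ and fewer than $p$ remaining coordinates. Block indices are taken modulo $p$. Let $G_1,\dots,G_p$ be independent Haar matrices in $O(n)$. Define $O$ by $(Ox)_i=G_ix_{i-1}$, with $O=0$ on the remaining coordinates. Note that $\|Ox\|$ does not depend on the $G_i$.

Put $\Pi=G_p\cdots G_1$, and fix $b$ in block $0$ with $\|b\|^2=R^2/(200M)$. Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $h\ge R$, define
$$\frac{f(x)}\lambda=\frac12\|x-b\|^2+\frac{q^2}2\|Ox\|^2-q\,\psi\Big(\frac{\|x\|}h\Big)\langle x-b,Ox\rangle+h^2\varphi\Big(\frac{\|x\|}h\Big).$$
The Hessian of the third term has norm at most an absolute constant $A$. We choose $\varphi$ smooth and convex, zero on $[0,1]$, with $\varphi''=4A$ on $[3/2,\infty)$. The last term is then convex, and its Hessian is at least $AI$ for $\|x\|\ge2h$.

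For $\|x\|\le2h$, the first three terms sum to $\frac12\|x-qOx-b\|^2$. Hence $\nabla^2f\succeq\lambda(1-q)^2I=\mu I$ everywhere.

Each derivative of order at least two of $x\mapsto f(hx)/(\lambda h^2)$ is bounded independently of $d$. Thus, for some $C_1\ge1$ depending only on $\beta$, we have $\nabla^2f\preceq C_1\lambda I$, and the Hölder constant is at most $C_1\lambda h^{2-\beta}$. Take
$$h=(C_1\lambda/L_\beta)^{1/(\beta-2)}.$$
Assumption 3 gives $h\ge R$, and (3) gives $C_1\lambda\le L$.

It remains to bound $x^*=(I-qO)^{-1}b$. The matrix $\Pi$ is Haar distributed, so Fact A.1 gives, for large $d$,
$$\mathbb E\|x^*\|^2=\frac1{1-q^2}\sum_{k\in\mathbb Z}\rho^{|k|}\,\mathbb E\langle b,\Pi^kb\rangle\le M\|b\|^2\Big(1+2M\big(\tfrac1n+\rho^{n/2}\big)\Big)\le\frac{R^2}{100}.$$
With probability at least $0.99$, therefore, $\|x^*\|\le R$. On this event $f$ satisfies Assumptions 1 and 2, its minimizer is $x^*$, and $f^*=0$.

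**Step 2: the observations.** Subtract the known terms from an answer and divide by $12\lambda h^2$. The result has the form
$$\sum_{i=1}^pz_i^\top G_iy_i+\mathcal N(0,\sigma^2),\qquad \sigma=\frac\Delta{12\lambda h^2}.$$
Here $y_i,z_i$ are determined by the query, $\sum_i\|y_i\|^2\le1$ and $\sum_i\|z_i\|^2\le1$. They are zero if the query has norm at least $3h$. By the choice of $h$,
$$\frac T{d^3\sigma^2}=C\Big(\frac\lambda{\Lambda_T}\Big)^{\frac{2\beta}{\beta-2}}\le C\Big(\frac\lambda{\Lambda_T}\Big)^2.\tag{4}$$
For the analysis, we reveal the summands of query $j$ separately:
$$Y_{ij}=z_{ij}^\top G_iy_{ij}+\xi_{ij},\qquad \xi_{ij}\sim\mathcal N(0,\sigma^2/p)\text{ independent}.$$
Put $\tau=4T/(\theta n)$. We may assume $\tau\ge1$. Indeed, one answer can be simulated by averaging $k$ answers of variance $k\sigma^2$, and this leaves $T/\sigma^2$ unchanged.

**Step 3: heavy subspaces.** Let $(a_j)_j$ be any of the $2p$ sequences $(y_{ij})_j$ and $(z_{ij})_j$. Start with $A_0=0$. Let $E_j$ be the span of the eigenvectors of $A_j$ with eigenvalue greater than $\tau$. Let $\tilde a_j$ be the projection of $a_j$ onto $E_{j-1}^\perp$, and set
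$$A_j=A_{j-1}+\tilde a_j\tilde a_j^\top.$$
The update does not change $A_{j-1}$ on $E_{j-1}$. Hence the *heavy subspaces* $E_j$ increase, and $\|A_j\|\le\tau+1\le2\tau$. Taking traces, the dimensions of all $2p$ heavy subspaces sum to at most $2T/\tau=\theta n/2$.

Define
$$Z=\max_{i,k}\Big\|\frac p{\sigma^2}\sum_{j\le k}\xi_{ij}\tilde z_{ij}\tilde y_{ij}^\top\Big\|.$$
Fact A.2, with variance bound $2\tau p/\sigma^2$, gives $\mathbb EZ\le C\sqrt{\tau p\ln d}/\sigma$. By (3) and (4),
$$\Big(\frac{\mathbb EZ}n\Big)^2\le Cp^4\nu\ln d\cdot\frac T{d^3\sigma^2}\le\Big(\frac\zeta{800}\Big)^2,\tag{5}$$
provided the constant in (3) is small enough.

**Step 4: the exposure.** We maintain $V\subseteq\mathbb R^n$ and $V^{(i)}=G_i\cdots G_1V$, with each $G_i$ known on $V^{(i-1)}$. Once the method has chosen a batch, the updated heavy subspaces are determined. Before answering the batch, we run two blocks.

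*Forward block.* Reveal the preimages, at the input of $G_1$, of the heavy subspaces of $G_1,\dots,G_{p/2}$. Let $U$ be the projection of their span onto $V^\perp$, and reveal the successive images of $U$ under these $p/2$ factors. Then send the basis vectors of $U$ through $G_{p/2+1},\dots,G_p$ one at a time, following the rule of Lemma 1 and revealing the intermediate vectors.

*Backward block.* Do the same for $\Pi^\top$, with the two halves exchanged. Thus the heavy subspaces of $G_{p/2+1},\dots,G_p$ are first sent to the output of $G_p$, and the new directions are then pulled back through the first half one at a time.

After these blocks, the two heavy subspaces of $G_i$ lie in $V^{(i-1)}$ and $V^{(i)}$, respectively. At the end, one more forward block adds block $\hat x_0$ of the output to $V$. We obtain an exposure process for $\Pi$ with $J=2N+1$ and at most $\theta n/2+1\le\theta n$ steps.

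**Step 5: the exposure is diffuse.** Let $\mathcal F$ contain the seed and everything revealed before a given step. Each observation concerns one factor, and its choice is determined by the past. By induction, the factors are independent given $\mathcal F$. Each has the Haar law conditioned on its revealed products, reweighted by
$$\exp\Big(-\frac p{2\sigma^2}\sum_j(Y_{ij}-z_{ij}^\top G_iy_{ij})^2\Big),$$
where the sum runs over answered queries.

Consider a forward step and a factor with $i>p/2$. Its unknown part is an isometry $Q_i:(V^{(i-1)})^\perp\to(V^{(i)})^\perp$ between spaces of dimension $m\ge n/2$. At the true $Q_i$, the gradient of its log-density is the compression of
$$\frac p{\sigma^2}\sum_j\xi_{ij}z_{ij}y_{ij}^\top$$
to these spaces. The heavy subspaces of all answered queries have been exposed. Hence replacing $y_{ij},z_{ij}$ by $\tilde y_{ij},\tilde z_{ij}$ does not change the compression, and its norm is at most $Z$. The same holds for the transposed factors with $i\le p/2$ in a backward step.

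Stop the process if $\mathbb E[Z\mid\mathcal F]>100\,\mathbb EZ$. By Doob's inequality, this has probability at most $0.01$. Until then, (5) gives $\mathbb E[Z\mid\mathcal F]\le\zeta m/4$. Lemma 2 applies to $p/2$ factors, and $\zeta^{p/2}=1/d$. This proves (2) for the stopped process.

**Step 6: the error of the output.** By the bound on $N$,
$$1+\eta J\le2+\nu/(2C_0)\le3\nu,$$
so Lemma 1 applies. With probability at least $0.93$, its conclusion holds, the process is not stopped, and $\|x^*\|\le R$. We work on this event.

If $\|\hat x\|>2h$, strong convexity gives $f(\hat x)\ge\mu R^2/2>\varepsilon$. Otherwise $f(\hat x)\ge\lambda\|e\|^2/2$, where $e=\hat x-qO\hat x-b$. Telescoping over the blocks gives
$$\hat x_0-\rho\Pi\hat x_0-b=e_0+\sum_{i=1}^{p-1}q^{p-i}G_p\cdots G_{i+1}e_i.$$
The squared norm of the right side is at most $p\|e\|^2$. Since $\hat x_0\in V$, we get
$$f(\hat x)\ge\frac{\lambda\eta}{2p}\,e^{-2C_0-\nu/2}\,\frac{R^2}{200M}\ge\frac{e^{-2C_0}}{400}\,\mu R^2e^{-\nu/2}>\varepsilon$$
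for $\nu\ge C$. Thus, with probability at least $0.93$, the function belongs to the class and the method fails. The method cannot succeed with probability $2/3$ on every function of the class. ∎

## 4 Zero-Order Preconditioned Accelerated Batched SGD

We now construct a matching method. Put $t_i=i/l$ for $0\le i\le l$. For $k=1,2$, choose weights with $\sum_ia_{ki}t_i^j=\mathbf 1\{j=k\}$ for $0\le j\le l$. Using noisy values $\tilde f$, define
$$\mathcal D_k(x;v)=\sum_ia_{ki}\tilde f(x+t_iv),$$
$$Y_1(x;u)=\frac{\mathcal D_1(x;h_1u)-\mathcal D_1(x;-h_1u)}{2h_1},\qquad Y_2(u,v)=\frac1{4h_2^2}\sum_{s,s'=\pm1}ss'\,\mathcal D_2(0;h_2(su+s'v)).$$
The smoothing parameters are
$$h_1=c\Big(\frac{\mu\varepsilon}{L_\beta^2}\Big)^{\frac1{2\beta-2}},\qquad h_2=\Big(\frac{d^3\Delta^2}{L_\beta^2T}\Big)^{\frac1{2\beta}}.$$

**Hessian approximation.** Let $K=\lceil\log_2(2L/\mu)\rceil$ and $m=\lfloor T/(4(l+1)K)\rfloor$. Starting from $H_0=0$, perform $K$ updates
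$$H_{k+1}=H_k+\frac{d^2}m\sum_{j=1}^m\big(Y_2(u_j,v_j)-u_j^\top H_kv_j\big)u_jv_j^\top,\tag{6}$$
each with fresh independent uniform unit vectors $u_j,v_j$. No query depends on an answer, so all of them fit in one iteration. Let $\hat H$ be the symmetric part of $H_K$.

**Gradient approximation.** As in [6], draw a uniform orthonormal basis $u_1,\dots,u_d$. Let $\mathbf g(x,B)=\sum_i\bar Y_1(x;u_i)u_i$, where the bar denotes the average of $B$ repetitions.

Set
$$\bar\Lambda=C(\mu+\omega+\mathcal L\Lambda_T),\quad \mu'=\frac\mu6,\quad L'=2\min\{L,\bar\Lambda\},\quad \alpha=\frac12\sqrt{\frac{\mu'}{L'}},\quad \|z\|_P^2=z^\top Pz.$$

> **Algorithm 1.**
> **Input:** $N=\lceil2\alpha^{-1}\ln(10LR^2/\varepsilon)\rceil$, batch sizes $B_k=\lceil C\alpha(T_*/d)(1-\alpha/4)^{N-k}\rceil$, and $x_0=z_0=0$.
>
> If $\bar\Lambda\ge L$, set $P=I$. Otherwise compute $\hat H$ and set $P=2I+\hat H/\bar\Lambda$. If $P\not\succeq I$, return $0$.
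>
> **For** $k=0,\dots,N-1$:
> 1. $y_k=(x_k+\alpha z_k)/(1+\alpha)$ and $\bar z_k=(1-\alpha)z_k+\alpha y_k$.
> 2. $z_{k+1}=\arg\min_{\|z\|\le R}\{\alpha\langle\mathbf g(y_k,B_k),z\rangle+\frac{\mu'}2\|z-\bar z_k\|_P^2\}$.
> 3. $x_{k+1}=(1-\alpha)x_k+\alpha z_{k+1}$.
>
> **Return** $x_N$.

**Theorem 2.** *Let $f$ satisfy Assumptions 1 and 2, and let $d\ge2$, $\varepsilon\le\mu R^2/2$ and $T\ge Cd^2\mathcal L^2$. With probability at least $2/3$, Algorithm 1 reaches accuracy $\varepsilon$. It uses*
$$N+1\le C\sqrt{\frac{\min\{L,\ \mu+\omega+\mathcal L\Lambda_T\}}\mu}\;\ln\frac{LR^2}\varepsilon$$
*iterations and at most $T+C(T_*+dN)$ oracle calls.*

The proof is in Appendix C. Combining the two bounds gives the main result.

**Theorem 3.** *Let Assumption 3 hold, and let $d\ge C$, $\varepsilon\le c\mu R^2$ and $T\ge C(T_*+d^2\mathcal L^2)$. If $\beta>4$, assume also that $\omega\le\mu+\Lambda_T$. Put $\kappa_T=\min\{L,\mu+\Lambda_T\}/\mu$. Then*
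$$\boxed{\ \frac{c\sqrt{\kappa_T}}{\ln^{9/4}d}\le N^*(T,\varepsilon)\le C\mathcal L^{3/2}\sqrt{\kappa_T}.\ }$$
*Moreover, fix $\delta\in(0,1)$. If $d\ge C_\delta$ and $C_\delta\mu\le L\le d^{-\delta}\Lambda_T$, then*
$$c_\delta\sqrt{\frac L\mu}\,\ln\frac{\mu R^2}\varepsilon\le N^*(T,\varepsilon)\le C\sqrt{\frac L\mu}\,\ln\frac{LR^2}\varepsilon,$$
*where $c_\delta,C_\delta$ depend only on $\beta$ and $\delta$.*

*Proof.* Since $T\ge T_*$, Assumption 3 gives
$$\frac{\Lambda_T}\mu\le d^{\frac{\beta-2}{2\beta}}\Big(\frac\varepsilon{\mu R^2}\Big)^{\frac{\beta-2}{2\beta-2}}\le\sqrt d.\tag{7}$$
Both upper bounds follow from Theorem 2 applied with $T/2$. By (7), $dN\le Cd^2\mathcal L^2$, so the method makes at most $T$ calls.

*General case.* The quantity $N^*$ does not increase with $\varepsilon$, so we may apply Theorem 1 with constant $\nu$. Take $p=2\lfloor\ln d\rfloor$. By (7),
$$\lambda\ge c\min\{L,\Lambda_T\}/\ln^{5/2}d.$$
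If $\lambda\ge6400p^2\mu$, Theorem 1 gives the lower bound. Otherwise $\kappa_T\le C\ln^{9/2}d$, and it suffices to show $N^*\ge1$. This holds because the two functions $\frac\mu2\|x\pm Re_1\|^2$ have no common $\varepsilon$-minimizer.

*Case $L\le d^{-\delta}\Lambda_T$.* Here (7) implies $L\le\mu d$ and $\nu\le\ln d$. Take $p=2\lceil2/\delta\rceil$. For $d\ge C_\delta$, formula (3) gives $\lambda=cL$, and Theorem 1 applies. ∎

For example, let $\mu=L_\beta=R=\Delta=1$ and $2<\beta\le4$. For every $L$, Theorem 3 reads
$$N^*(T,\varepsilon)=\tilde\Theta\Big(\min\Big\{\sqrt L,\ 1+\Big(\frac{d^3}T\Big)^{\frac{\beta-2}{4\beta}}\Big\}\Big).$$
As the budget grows, additional calls at first do not reduce the number of iterations. They then reduce it polynomially, until it becomes polylogarithmic at $T\approx d^3$. For constant accuracy, $L=\sqrt d$ and $T=\tilde\Theta(d^2)$, the iteration complexity is $\tilde\Theta(d^{(\beta-2)/(4\beta)})$. This last lower bound holds for every $\beta>2$.

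The theorem also determines the noise level compatible with a given number of iterations. In its range, finishing in $N\ll\sqrt{L/\mu}$ iterations is possible if and only if, up to logarithmic factors in $N$,
$$\Delta\lesssim\sqrt{\frac T{d^3}}\;(\mu N^2)^{\frac\beta{\beta-2}}L_\beta^{-\frac2{\beta-2}}.$$

## 5 Conclusion

We determined, up to logarithms, how the iteration complexity of highly smooth black-box optimization depends on the oracle budget and the noise level. The effective condition number is $\min\{L,\mu+\Lambda_T\}/\mu$. This identifies when accelerated batched SGD is optimal, and how much can be gained when it is not.

The matching bounds require Gaussian noise, Assumption 3, the stated lower limit on $T$, and, for $\beta>4$, the condition on $\omega$. We do not determine the exact logarithmic factors in general, the trade-off for arbitrary $R$, or the trade-off for exact values.

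# APPENDIX

## A Auxiliary Facts and Results

**A.1 Moments of Haar matrices [22].** For Haar $\Pi\in O(n)$ and $1\le k\le n/2$, we have $\mathbb E\operatorname{tr}\Pi^k\in\{0,1\}$. By conjugation invariance, $|\mathbb E\langle b,\Pi^kb\rangle|\le\|b\|^2/n$.

**A.2 Gaussian matrix martingales.** Let $g_j$ be standard Gaussian conditionally on the past. Let $X_j$ be predictable $n\times n$ matrices with $\sum X_jX_j^\top\preceq vI$ and $\sum X_j^\top X_j\preceq vI$. Then
$$\mathbb P\Big(\max_k\Big\|\sum_{j\le k}g_jX_j\Big\|\ge s\Big)\le2n\,e^{-s^2/(2v)}.$$
This is the tail bound for adapted sequences in [23], applied to the self-adjoint dilations, with $\log\mathbb Ee^{tgX}=t^2X^2/2$.

**A.3 Independent random matrices [24].** For independent centered $d\times d$ matrices, $d\ge2$,
$$\mathbb E\Big\|\sum X_j\Big\|\le C\sqrt{v\ln d}+C\ln d\,\big(\mathbb E\max_j\|X_j\|^2\big)^{1/2},$$
where $v=\max\{\|\sum\mathbb EX_jX_j^\top\|,\|\sum\mathbb EX_j^\top X_j\|\}$.

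**A.4 Poincaré inequality.** An odd $A$-Lipschitz function $g$ on the unit sphere satisfies $\mathbb Eg^2\le A^2/(d-1)$.

**A.5 Taylor remainder.** Under Assumption 1, the remainder $\mathcal T(v)$ of the Taylor polynomial of degree $l$ satisfies $\|D^k\mathcal T(v)\|\le L_\beta\|v\|^{\beta-k}$ for $k=0,1,2$.

## B Missing Proof of Lemma 1

**The residual and its update.** Since $\rho<1$, we have $\mathbb R^n=V^\perp\oplus(I-\rho\Pi)V$. Let $\mathcal R$ be the projection onto the first summand along the second, and put $r=\mathcal Rb$.

For $x\in V$, we can write $b-(I-\rho\Pi)x=r+y-\rho\Pi y$ with $y\in V$. Its norm is at least
$$\sqrt{\|r\|^2+\|y\|^2}-\rho\|y\|\ge\sqrt\eta\,\|r\|.$$
It therefore suffices to prove $\|r\|^2\ge e^{-C_0(1+\eta J)}\|b\|^2$.

Let $S:(\Pi V)^\perp\to V^\perp$ be the restriction of $\mathcal R$, and put $D=I-S^\top S$. Initially $r=b$ and $D=0$. Suppose that $D\succeq0$ and that a step adds the pair $w=\Pi u$. Put
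$$s=\rho Sw,\qquad \gamma=\langle u,s\rangle,\qquad a(x)=\frac{\langle u,\mathcal Rx\rangle}{1-\gamma}.$$
Primes denote values after the step. Then
$$\mathcal R'x=\mathcal Rx+a(x)(s-u),\qquad \|\mathcal R'x\|^2=\|\mathcal Rx+a(x)s\|^2-a(x)^2.\tag{8}$$
Indeed, the proposed vector is orthogonal to $V$ and to $u$, and $u-s=\mathcal R(I-\rho\Pi)u$ lies in $(I-\rho\Pi)V'$.

For $x\in(\Pi V')^\perp$, formula (8) gives
$$\langle x,D'x\rangle=\big\langle x+\rho a(x)w,\ D(x+\rho a(x)w)\big\rangle+\eta\,a(x)^2.\tag{9}$$
Thus $0\preceq D\preceq I$ throughout, and $\|S\|\le1$.

**The trace of $D$ stays small.** Put $g=S^\top u$ and $g_\perp=g-\langle g,w\rangle w$. Summing (9) over an orthonormal basis gives
$$\operatorname{tr}D'=\operatorname{tr}D-\langle w,Dw\rangle+\frac{2\rho\langle g_\perp,Dw\rangle}{1-\gamma}+\frac{\|g_\perp\|^2}{(1-\gamma)^2}\big(\rho^2\langle w,Dw\rangle+\eta\big).$$
Consequently,
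$$\mathbf 1\{|\gamma|\le\tfrac12\}\operatorname{tr}D'\le\operatorname{tr}D+2\rho\langle Dg,w\rangle+4|\gamma\langle Dg,w\rangle|+6\langle w,Dw\rangle+4\eta.$$
For $|\gamma|>1/2$, this holds because the right side is nonnegative. In a forward step, $g$ is determined by the past, $\gamma=\rho\langle g,w\rangle$, and $\|Dg\|\le\operatorname{tr}D$. By (2), conditionally on the past,
$$\mathbb E\big[\mathbf 1\{|\gamma|\le\tfrac12\}\operatorname{tr}D'\big]\le(1+48/n)\operatorname{tr}D+4\eta.\tag{10}$$

The same bound holds in a backward step. To see this, write (8) as
$$S'=(I-uu^\top)\Big(S+\frac\rho{1-\gamma}Swu^\top S\Big)(I-ww^\top).$$
This update and $\operatorname{tr}D$ are both invariant under $(S,u,w)\mapsto(S^\top,w,u)$, and the derivation of (10) used only the update and $\|S\|\le1$.

Let $\mathcal A_j$ be the event that $|\gamma|\le1/2$ in the first $j$ steps. By (10),
$$(1+48/n)^{-j}\mathbf 1_{\mathcal A_j}\operatorname{tr}D_j+4\eta(\theta n-j)$$
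is a nonnegative supermartingale. So, with probability at least $0.99$,
$$\operatorname{tr}D_j\le400e\,\theta\eta n\quad\text{for every }j\text{ such that }\mathcal A_j\text{ holds}.\tag{11}$$

**The loss in one step.** Put $\alpha=\langle u,r\rangle/\|r\|$ and $\chi=\langle s,r\rangle/\|r\|$. By (8),
$$\frac{\|r'\|^2}{\|r\|^2}=1+\frac{2\alpha\chi}{1-\gamma}-\frac{\alpha^2(\eta+\rho^2\langle w,Dw\rangle)}{(1-\gamma)^2}.$$
Call the step *regular* if
$$X:=\gamma^2+\alpha^2\chi^2+\alpha^2\langle w,Dw\rangle\le1/400.$$
In a regular step, the ratio above is at least $1+t$, where
$$t=2\alpha\chi-4|\alpha\chi\gamma|-4\alpha^2(\eta+\langle w,Dw\rangle)\ge-1/2.$$
Using $\ln(1+t)\ge t-t^2$, we obtain
$$\ln\frac{\|r'\|^2}{\|r\|^2}\ge2\alpha\chi-C(X+\eta\alpha^2).\tag{12}$$
In the rest of the proof, sums are stopped after the first irregular step, or as soon as $\operatorname{tr}D$ exceeds the bound in (11).

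**The rule for forward blocks.** Choose $u$ parallel to the projection of $r$ onto the unused part of $U$. If this projection is zero, choose any unit vector in the unused part.

After a regular step, (8) and $\|r'\|^2\ge\|r\|^2/2$ show that the next value of $\alpha^2$ in the block is at most $8\alpha^2\|P_Us\|^2$, where $P_U$ is the orthogonal projection onto $U$. By (2), $\mathbb E\|P_Us\|^2\le4\dim U/n\le4\theta$. The expected values of $\alpha^2$ therefore at least halve at each step of the block. Hence
$$\mathbb E\sum_{\rm forward}\alpha^2\le2J.$$
In a backward step, (2) gives $\mathbb E\alpha^2\le4/n$.

**Summation.** In either type of step, $\gamma$ and $\alpha\chi$ are linear functionals of the revealed vector, of norm at most one and determined by the past. Their conditional second moments, and the absolute values of their conditional means, are at most $4/n$. In a forward step, also
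$$\mathbb E\,\alpha^2\langle w,Dw\rangle\le4\alpha^2\operatorname{tr}D/n\le C\theta\eta\alpha^2.$$
Therefore
$$\mathbb E\sum X\le C\theta(1+\eta J),\qquad \mathbb E\Big|\sum\alpha\chi\Big|\le4\theta+2\sqrt\theta,\qquad \mathbb E\sum\alpha^2\le2J+4\theta.$$
The middle bound follows by separating the predictable and martingale parts.

For small $c_0$, Markov's inequality shows that, with probability at least $0.95$, (11) holds together with
$$\sum X\le\tfrac1{400},\qquad \Big|\sum\alpha\chi\Big|\le1,\qquad \sum\alpha^2\le100(2J+1).$$
On this event every step is regular, and the sums are not stopped early. Summing (12) proves the lemma. ∎

## C Missing Proof of Theorem 2

**Accuracy of the Hessian approximation.** Put $H=\nabla^2f(0)$, and note that $L_\beta h_2^{\beta-2}=\Lambda_T$. By Fact A.5,
$$Y_2(u,v)=u^\top Hv+e_2(u,v)+\xi,$$
where $\xi$ is centered Gaussian with variance at most $C\Delta^2/h_2^4$. The function $e_2$ is odd in each argument. Its first two derivatives are bounded by $C\Lambda_T$ for $\|u\|,\|v\|\le1$.

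Applying the divergence theorem in $u$ and in $v$ shows that $d^2\,\mathbb E[e_2uv^\top]$ is the average of $\nabla_u\nabla_v^\top e_2$ over two unit balls. Its norm is thus at most $C\Lambda_T$. Moreover, $d^2\,\mathbb E[(u^\top Au)\,uu^\top]$ is not needed here; the bilinear identity $d^2\,\mathbb E[(u^\top Av)\,uv^\top]=A$ gives
$$\|\mathbb E[H_{k+1}\mid H_k]-H\|\le C\Lambda_T.$$

Condition on $H_k$, and put $g=u^\top(H-H_k)v+e_2$ and $A_k=\|H-H_k\|+C\Lambda_T$. The function $g$ is odd and $A_k$-Lipschitz in each argument on the unit balls, so $|g|\le A_k$. Fact A.4, applied in $v$, gives
$$\|\mathbb E\,g^2uu^\top\|\le\frac{A_k^2}{d(d-1)},$$
and the same holds with $vv^\top$. For $m\ge d^2\ln d$, Fact A.3 applied to (6) now yields
$$\mathbb E\big[\|H_{k+1}-H\|\mid H_k\big]\le C\Lambda_T+CA_k\sqrt{\frac{d^2\ln d}m}+\frac{C\Delta}{h_2^2}\sqrt{\frac{d^3\ln d}m}.$$
Here we used that the largest of $m$ squared standard Gaussians has mean $O(\ln m)$.

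Since $K\le C\mathcal L$ and $T\ge Cd^2\mathcal L^2$, the coefficient of $A_k$ is at most $1/2$. The last term is at most $C\mathcal L\Lambda_T$. Hence
$$\mathbb E\|\hat H-H\|\le\mu+C\mathcal L\Lambda_T,$$
and $\|\hat H-H\|\le\bar\Lambda$ with probability at least $0.9$.

**Conditioning in the norm $\|\cdot\|_P$.** For all $x$ and all $\|v\|\le R$,
$$\|\nabla^2f(x+v)-2\nabla^2f(x)+\nabla^2f(x-v)\|\le C\omega\le\bar\Lambda.\tag{13}$$
For $\beta\le4$, this follows directly from Assumption 1. For $\beta>4$, take a unit vector $a$, and put $\phi(t)=a^\top\nabla^2f(x+tv)a$ and $A=L_\beta R^{\beta-2}$. The Taylor polynomial of $\phi$ of degree $l-2$, at any point, is bounded by $2L$ within distance $(L/A)^{1/(\beta-2)}$. Equivalence of norms on polynomials gives $|\phi''|\le CL(A/L)^{2/(\beta-2)}=C\omega$, which proves (13).

Let $\|x\|\le R$. Apply (13) to the triples $(-x,0,x)$ and $(0,x,2x)$, and use convexity:
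$$\nabla^2f(x)\preceq2H+\bar\Lambda I,\qquad H\preceq2\nabla^2f(x)+\bar\Lambda I.$$
If $\bar\Lambda<L$ and $\|\hat H-H\|\le\bar\Lambda$, then $I+H/\bar\Lambda\preceq P\preceq3I+H/\bar\Lambda$. It follows that
$$P\succeq I,\qquad \mu'P\preceq\nabla^2f(x)\preceq L'P\quad\text{for }\|x\|\le R.\tag{14}$$
If $\bar\Lambda\ge L$, then (14) holds with $P=I$. From now on we condition on a matrix $P$ satisfying (14).

**Accuracy of the gradient approximation.** By Fact A.5, the Taylor error of $Y_1(x;u)$ is odd and $CL_\beta h_1^{\beta-1}$-Lipschitz in $u$. By Fact A.4, we can write $\mathbf g(y_k,B_k)=\nabla f(y_k)+e_k+\zeta_k$, where $\zeta_k$ is centered given the past, and
$$\mathbb E\|e_k\|^2\le CL_\beta^2h_1^{2\beta-2},\qquad \mathbb E\|\zeta_k\|^2\le\frac{Cd\Delta^2}{h_1^2B_k}.\tag{15}$$

**Convergence.** All iterates lie in the ball of radius $R$, and $x_{k+1}-y_k=\alpha(z_{k+1}-\bar z_k)$. By (14) and $L'\alpha^2=\mu'/4$,
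$$\begin{aligned}f(x_{k+1})-f^*\le{}&(1-\alpha)(f(x_k)-f^*)+\alpha\langle\nabla f(y_k),z_{k+1}-x^*\rangle\\&-\tfrac{\alpha\mu'}2\|y_k-x^*\|_P^2+\tfrac{\mu'}8\|z_{k+1}-\bar z_k\|_P^2.\end{aligned}$$
Optimality of $z_{k+1}$ gives
$$\alpha\langle\mathbf g(y_k,B_k),z_{k+1}-x^*\rangle\le\tfrac{\mu'}2\big(\|\bar z_k-x^*\|_P^2-\|z_{k+1}-x^*\|_P^2-\|z_{k+1}-\bar z_k\|_P^2\big).$$
Put $\mathcal V_k=f(x_k)-f^*+\frac{\mu'}2\|z_k-x^*\|_P^2$. Combining the two inequalities with convexity of $\|\cdot\|_P^2$, we get
$$\mathcal V_{k+1}\le(1-\alpha)\mathcal V_k-\alpha\langle e_k+\zeta_k,z_{k+1}-x^*\rangle-\tfrac{3\mu'}8\|z_{k+1}-\bar z_k\|_P^2.$$
We have $\mathbb E\langle\zeta_k,\bar z_k-x^*\rangle=0$. Since $P\succeq I$, Young's inequality gives
$$\alpha|\langle e_k,z_{k+1}-x^*\rangle|\le\tfrac\alpha2\mathcal V_{k+1}+\tfrac\alpha{\mu'}\|e_k\|^2,$$
$$\alpha|\langle\zeta_k,z_{k+1}-\bar z_k\rangle|\le\tfrac{\mu'}4\|z_{k+1}-\bar z_k\|_P^2+\tfrac{\alpha^2}{\mu'}\|\zeta_k\|^2.$$
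Thus
$$\mathbb E\mathcal V_{k+1}\le\Big(1-\frac\alpha2\Big)\mathbb E\mathcal V_k+\frac{2\alpha}{\mu'}\mathbb E\|e_k\|^2+\frac{2\alpha^2}{\mu'}\mathbb E\|\zeta_k\|^2.$$

Unroll this recursion and use (15). Since $\mathcal V_0\le2(f(0)-f^*)\le LR^2$, the initial term contributes at most $\varepsilon/10$. The terms $e_k$ contribute at most $\varepsilon/20$, by the choice of $h_1$. The terms $\zeta_k$ contribute at most $\varepsilon/20$, by the choice of $B_k$, because $1-\alpha/2\le(1-\alpha/4)^2$ and $d^2\Delta^2/(h_1^2\mu\varepsilon)=CT_*$.

Hence $\mathbb E\mathcal V_N\le\varepsilon/5$, and the overall probability of success is at least $0.9\cdot0.8>2/3$. The Hessian approximation uses at most $T$ calls. The gradient approximations use $Cd\sum_kB_k\le C(T_*+dN)$ calls. ∎
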